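# How many coordinates can be hidden when a potential is estimated from MAP reconstructions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maximum Recovery MAP (MR-MAP) estimator of Haber, Eliasof and Tenorio fits a Gibbs density on $\mathbb R^p$ without its partition function, by making MAP reconstructions from noisy, randomly masked data accurate. We ask how many coordinates the masks may hide. Call two potentials *twins* if they give the same reconstruction for every observation and every mask that hides $k$ coordinates. No criterion based on these reconstructions can separate twins. For potentials whose Hessians are bounded above and below by positive constants independent of $p$, we find a threshold at $k\asymp p^{2/3}$. Below it, all twins have nearly the same density. Above it, every potential has a twin whose density is nearly singular to its own, and the negative logarithm of the least overlap is of order $k^3/p^2$. For a well-conditioned Gaussian density and twins with bounded derivatives of orders $2,\dots,s$, the threshold is $p^{s/(s+1)}$ and the exponent is $k^{s+1}/p^s$. For Gaussian data, the twins of the true potential are exactly the minimizers of the population risk. Thus, when a fixed fraction of the coordinates is hidden, no fixed number of bounded derivatives makes the density even approximately identifiable in high dimension. The positive results concern exact equality of reconstructions and are not finite-sample guarantees.

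## 1. Introduction

We study the estimation of a Gibbs distribution
$$
\mu_\phi(dx)=\frac1{Z(\phi)}\,e^{-\phi(x)}\,dx
$$
on $\mathbb R^p$ when the partition function $Z(\phi)$ is too expensive to compute. Haber, Eliasof and Tenorio [6] proposed to replace the likelihood by a reconstruction task. A sample $x$ is turned into latent data $d=Px+\sigma\xi$, where $P$ is a random forward matrix independent of $x$, the noise $\xi$ is standard Gaussian, and $\sigma>0$. A candidate potential defines the MAP reconstruction
$$
\widehat x_\phi(d,P)=\arg\min_x\ \frac1{2\sigma^2}\|Px-d\|^2+\phi(x). \tag{1.1}
$$
The MR-MAP estimator minimizes a sample version of the risk
$$
R(\phi)=\mathbb E\big(\|\widehat x_\phi-x\|^2+\alpha\|P\widehat x_\phi-Px\|^2\big),\qquad \alpha\ge0. \tag{1.2}
$$

The consistency argument in [6] assumes that the risk has a unique minimum at the true parameter; this is assumption (v) of its appendix. The authors also report that random masks improve on $P=I$. In their image experiments they train with masks that keep 30% of the pixels, and test with masks that keep between 5% and 30%.

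Good reconstructions need not mean that the density has been learned. The following example shows the difficulty for a standard Gaussian.

**Example 1.1.** Suppose that each mask hides $k$ coordinates, so that $Px=x_S$ with $|S|=p-k$. Compare
$$
\phi(x)=\tfrac12\|x\|^2\qquad\text{and}\qquad 
\widetilde\phi(x)=\tfrac14\|x\|^2+\tfrac14\max_{|T|=p-k}\|x_T\|^2 .
$$
The maximum is the squared dual of the support norm of [1]. Both potentials are strongly convex. We have $\widetilde\phi(x)\ge\frac12\|x_S\|^2+\frac14\|x_{S^c}\|^2$, with equality when $x_{S^c}=0$. Hence, for both potentials, the solution of (1.1) is $x_S=d/(1+\sigma^2)$, $x_{S^c}=0$. This holds for every $S$, $d$ and $\sigma$, although the two densities differ.

The second potential is not smooth, and the example does not say how different the densities can be. One might hope that smoothness, together with the enormous number of masks, makes the ambiguity negligible. We show that for potentials with well-conditioned Hessians this is true when $k\ll p^{2/3}$ and false when $k\gg p^{2/3}$. For a Gaussian density and competitors with $s$ bounded derivatives, the threshold rises to $p^{s/(s+1)}$ and no further. In both settings we also find the order of the exponent at which identification fails above the threshold.

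Several earlier results bear on the question. It is well known that the regularizer with the best mean squared error is generally not the negative log-density [5]; see [11] for a recent obstruction of this kind. The ambiguity studied here is different. It remains when the MAP maps of the true potential are given exactly, and when those maps are Bayes optimal.

Identifiability from masked prediction was studied for hidden Markov models in [10]. For pseudolikelihood, which fits entire conditional distributions, Li et al. [9] proved that hiding more coordinates improves asymptotic efficiency. For MAP reconstructions, hiding more coordinates can only enlarge the ambiguity. Cai and Shi [3] showed that changing the weights of a multimodal distribution can have an exponentially small effect on the masked log loss. In our examples the effect on the loss is exactly zero, the distributions are strongly log-concave, and their total variation distance tends to one.

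The closest qualitative observations are in [13] and [12]. Tachella, Chen and Davies [13] note that incomplete measurements reveal a characteristic function only on the row spaces of the forward matrices. Siahkoohi and Alemohammad [12] use the fact that a MAP reconstruction sits at a conditional mode in the unobserved directions. Lemma 2.2 below is an elementary statement of the same kind. Our contribution is the quantitative theory: we know of no earlier threshold or matching bounds for this problem.

Section 2 defines twins and states the results. Section 3 constructs distant twins, and Section 4 proves the upper bounds. Section 5 discusses the scope of the results. Two auxiliary lemmas are proved in Appendix A.

## 2. Definition of twin potentials and main results

Throughout, $1\le k<p$, $\kappa\ge1$, and $s\ge2$ is an integer. Let
$$
\mathcal P_\kappa=\{\phi\in C^2(\mathbb R^p):\ \kappa^{-1}I\preceq\nabla^2\phi(x)\preceq\kappa I\ \text{ for all }x\}.
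$$
For $h\in C^s(\mathbb R^p)$, set
$$
[h]_s=\max_{2\le j\le s}\ \sup_x\|D^jh(x)\|,
$$
where the norm of a multilinear form is its supremum over unit vectors. If $\phi\in\mathcal P_\kappa$ and $[h]_2\le1/(2\kappa)$, then $\phi+h\in\mathcal P_{2\kappa}$. We write $\mathrm{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$ and call $1-\mathrm{TV}$ the overlap. The constants $c,C>0$ never depend on $p$ or $k$ and may change from line to line.

**Definition 2.1.** Two strongly convex potentials $\phi,\widetilde\phi$ are *twins* for a family $\mathcal F$ of matrices if $\widehat x_\phi(d,P)=\widehat x_{\widetilde\phi}(d,P)$ for all $P\in\mathcal F$ and all $d$. They are *$k$-twins* if $\mathcal F$ consists of all $\binom pk$ masks that hide $k$ coordinates.

Twins have the same risk (1.2) under every data distribution. They also have the same empirical loss on every sample.

Let $\Sigma_k$ be the set of vectors with at least $k$ zero coordinates.

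**Lemma 2.2.** *Let $\phi,\widetilde\phi\in\mathcal P_\kappa$ and*
$$
\Gamma=\{x:\ \nabla\phi(x)\in\operatorname{range}(P^\top)\text{ for some }P\in\mathcal F\}.
$$
*Then $\phi$ and $\widetilde\phi$ are twins if and only if $\nabla\phi=\nabla\widetilde\phi$ on $\Gamma$. For $k$-twins, $\Gamma=\{x:\nabla\phi(x)\in\Sigma_k\}$.*

*Proof.* The reconstruction (1.1) is the unique solution of
$$
\sigma^2\nabla\phi(x)=P^\top(d-Px).
$$
It therefore lies in $\Gamma$. If the gradients agree on $\Gamma$, it also solves the equation for $\widetilde\phi$.

Conversely, if $\nabla\phi(x)=P^\top w$, then $x=\widehat x_\phi(d,P)$ for $d=Px+\sigma^2w$. For twins, $x$ solves both equations, so the gradients agree at $x$. ∎

Being twins thus does not depend on $\sigma$. Moreover, $k$-twins are also $k'$-twins for every $k'>k$. Testing with fewer known pixels than were used in training cannot tell them apart.

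The results are expressed through
$$
\lambda_s=\frac{k^{s+1}}{p^s}.
$$

**Theorem 2.3 (distant twins).** *Let $\phi\in\mathcal P_\kappa$ and $0<\varepsilon\le1/(2\kappa)$, and let $\nu$ be any probability measure on $\mathbb R^p$. In each of the cases below there is an $h$ with $[h]_s\le\varepsilon$ such that $\phi+h$ is a twin of $\phi$ and*
$$
\mathrm{TV}(\nu,\mu_{\phi+h})\ge1-6\exp(-c\,\varepsilon^2\Lambda). \tag{2.1}
$$
*The constant $c>0$ depends only on $\kappa$ and $s$.*

*(a) We have $s=2$, the family $\mathcal F$ consists of $N$ arbitrary matrices whose kernels have dimension at least $k$, and $\Lambda=kN^{-2/k}$. In particular, for $k$-twins one may take $\Lambda=e^{-2}\lambda_2$.*

*(b) The twins are $k$-twins, $\phi$ is quadratic, and $\Lambda=\lambda_s$.*

*(c) The twins are $k$-twins, $\phi\in C^{s+1}$ satisfies $[\phi]_{s+1}\le\kappa$, and $\Lambda=\min\{\lambda_s,\lambda_2^{1/2}\}$.*

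Taking $\nu=\mu_\phi$ compares a potential with its twin. We can also take $\phi$ to be a fitted potential and $\nu$ the data distribution. When $\Lambda$ is large, the theorem then gives an equally good fit that is nearly singular to the data distribution, whatever that distribution is.

**Theorem 2.4 (upper bounds).** *Let $\phi,\widetilde\phi\in\mathcal P_\kappa$ be $k$-twins.*

*(a) There is a constant $C$, depending only on $\kappa$, such that*
$$
\mathrm{KL}(\mu_\phi\,\|\,\mu_{\widetilde\phi})\le C\big(\lambda_2+\lambda_2^{1/3}\big).
$$

*(b) If $\phi$ is quadratic and $[\widetilde\phi-\phi]_s\le L$, there is a constant $C$, depending only on $\kappa,s,L$, such that*
$$
\mathrm{KL}(\mu_\phi\,\|\,\mu_{\widetilde\phi})\le C\big(\lambda_s+p^{-1}\big).
$$

The two theorems match.

**Corollary 2.5 (thresholds).** *Fix $\kappa$, $s$ and $0<\varepsilon\le1/(2\kappa)$. Let $\phi\in\mathcal P_\kappa$, and suppose that $s=2$ or that $\phi$ is quadratic. Define*
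$$
\Delta=\sup\{\mathrm{TV}(\mu_\phi,\mu_{\phi+h}):\ \phi+h\text{ is a $k$-twin of }\phi,\ [h]_s\le\varepsilon\}.
$$
*As $p\to\infty$, uniformly in such $\phi$,*
$$
\Delta\to0\ \text{ if }\ k/p^{s/(s+1)}\to0,\qquad 
\Delta\to1\ \text{ if }\ k/p^{s/(s+1)}\to\infty .
$$
*Moreover, there are $c,C>0$, depending only on $\kappa,s,\varepsilon$, such that*
$$
c\lambda_s\le-\log(1-\Delta)\le C\lambda_s\qquad\text{whenever }\lambda_s\ge C.
$$

*Proof.* Apply Theorem 2.3 with $\nu=\mu_\phi$, and Theorem 2.4 with $2\kappa$ in place of $\kappa$. Then use the Pinsker and Bretagnolle–Huber inequalities, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ [14, Sec. 2.4]. ∎

For Gaussian data this describes all population solutions of MR-MAP.

**Corollary 2.6.** *Let the data have distribution $\mu_\phi$, where $\phi\in\mathcal P_\kappa$ is quadratic, and let $P$ be uniform among the masks that hide $k$ coordinates. For any $\sigma>0$ and $\alpha\ge0$, the minimizers of $R$ over $\{\phi+h:[h]_s\le\varepsilon\}$, where $0<\varepsilon\le1/(2\kappa)$, are exactly the $k$-twins of $\phi$ in this class. Hence $\Delta$ is the supremum of the total variation errors of the population minimizers.*

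*Proof.* The posterior is Gaussian, so $\widehat x_\phi=\mathbb E(x\mid d,P)$. Put $e=\widehat x_{\phi+h}-\widehat x_\phi$, which is Lipschitz in $d$. Orthogonality gives
$$
R(\phi+h)-R(\phi)=\mathbb E\big(\|e\|^2+\alpha\|Pe\|^2\big).
$$
Every mask has positive probability, and given the mask, $d$ has a positive density. The right side therefore vanishes exactly when $e$ vanishes identically. ∎

Suppose, for example, that a fixed fraction of the coordinates is hidden, so that $\lambda_s\asymp p$. Take $h$ from Theorem 2.3(b) with $\nu=\mu_\phi$. On the one-parameter model $\{\phi+\theta h:0\le\theta\le1\}$ the risk is constant, so assumption (v) of [6] fails. Yet the two ends of the model have overlap at most $6e^{-cp}$.

## 3. Construction of distant twins

### 3.1. Motivation

By Lemma 2.2, we may change $\phi$ freely away from $\Gamma$, provided that it remains well conditioned. The question is how much room there is between $\Gamma$ and a typical sample.

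A typical score $\nabla\phi(x)$ has about $k$ coordinates of size at most $t=k/p$. Setting them to zero moves the score a squared distance of about $kt^2=\lambda_2$. More generally, a function with $s$ bounded derivatives can gain about $t^s$ from each of these coordinates, for a total of $kt^s=\lambda_s$. We use this room to add a function that is linear on the typical set and zero near $\Gamma$.

For $\phi\in\mathcal P_\kappa$ we use the following consequences of the Bakry–Émery criterion [2, Chs. 4–5]. For any $\widetilde\phi\in\mathcal P_\kappa$ and any 1-Lipschitz function $f$,
$$
\mathrm{KL}(\mu_{\widetilde\phi}\|\mu_\phi)\le\frac\kappa2\int\|\nabla\widetilde\phi-\nabla\phi\|^2\,d\mu_{\widetilde\phi}, \tag{3.1}
$$
$$
\operatorname{Var}_{\mu_\phi}f\le\kappa,\qquad 
\mu_\phi(|f-\mathbb Ef|\ge a)\le2e^{-a^2/(2\kappa)}\quad(a>0). \tag{3.2}
$$
We also need two lemmas, which are proved in Appendix A. Write $\Pi_V$ for the orthogonal projection onto $V$.

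**Lemma 3.1.** *Let $\phi\in\mathcal P_\kappa$, $X\sim\mu_\phi$ and $Y=\nabla\phi(X)$.*

*(i) For a subspace $V$ of dimension $j\ge1$ and $\tau>0$, we have $\mathbb P(\|\Pi_VY\|\le\tau)\le(e\kappa^3\tau^2/j)^{j/2}$.*

*(ii) For each $i$ and $0<t\le1$, we have $\mathbb P(|Y_i|\le t)\ge t/(3\kappa^{3/2})$.*

*(iii) For a unit vector $v$ and $a>0$, we have $\mathbb P(v^\top Y\ge a)\le e^{-a^2/(2\kappa)}$. Also, $\mathbb P(\|Y\|^2>8\kappa p)\le e^{-p}$ and $\mathbb E\|Y\|^2\le2\kappa p$.*

**Lemma 3.2.** *Let $\Gamma\subset\mathbb R^p$ be closed and nonempty, and let $r>0$. There is a smooth $\chi:\mathbb R^p\to[0,1]$ that vanishes near $\Gamma$, equals one where $\operatorname{dist}(x,\Gamma)>r$, and satisfies $r\|\nabla\chi\|\le C$ and $r^2[\chi]_2\le C$. The constant $C$ is absolute.*

### 3.2. From a cutoff to a distant density

**Proposition 3.3.** *Let $\phi\in\mathcal P_\kappa$, $A\ge1$ and $0<r\le\sqrt p$. Let $\chi:\mathbb R^p\to[0,1]$ be a $C^s$ function with*
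$$
r\|\nabla\chi\|\le A,\qquad r^2[\chi]_s\le A .
$$
*Suppose that $\chi=1$ on an open set $G$ with $\mu_\phi(G^c)\le e^{-r^2}$. For every $0<\varepsilon\le1/(2\kappa)$ and every probability measure $\nu$, there is an $h$ that vanishes wherever $\chi$ does and satisfies*
$$
[h]_s\le\varepsilon,\qquad \mathrm{TV}(\nu,\mu_{\phi+h})\ge1-6e^{-c\varepsilon^2r^2}.
$$
*Here $c\in(0,1]$ depends only on $\kappa,s,A$.*

*Proof.* If $r<1$, the lower bound is negative and we take $h=0$. Assume $r\ge1$.

Fix a smooth compactly supported $\psi$ with $|\psi|\le2$ and $\psi(u)=u$ on $[-1,1]$. Let $\bar x$ be the mean of $\mu_\phi$. For $v\in\{\pm p^{-1/2}\}^p$, define
$$
h_v(x)=\delta r^2\,\chi(x)\,\psi\big(v^\top(x-\bar x)/r\big).
$$
The last factor has gradient at most $C/r$, and its derivatives of orders $2,\dots,s$ are at most $C/r^2$. In Leibniz's formula for a derivative of order at least two, each term contains a factor differentiated at least twice, or two factors differentiated once. Hence $[h_v]_s\le C_0\delta$, where $C_0\ge8$ depends only on $s$ and $A$.

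Take $\delta=\varepsilon/C_0\le1/(16\kappa)$. Then $\phi_v=\phi+h_v$ belongs to $\mathcal P_{2\kappa}$. Write $\mu_v=\mu_{\phi_v}$.

Let $G_v=G\cap\{|v^\top(x-\bar x)|<r\}$. By (3.2), $\mu_\phi(G_v^c)\le3e^{-r^2/(2\kappa)}$. Since $|h_v|\le2\delta r^2$, we have $d\mu_v/d\mu_\phi\le e^{4\delta r^2}\le e^{r^2/(4\kappa)}$. Therefore
$$
\mu_v(G_v^c)\le3e^{-r^2/(4\kappa)} .
$$
On $G_v$ we have $\nabla\phi=\nabla\phi_v-\delta rv$. Define
$$
B_v=\{x:\ v^\top\nabla\phi(x)\le-\delta r/2,\ \ \|\nabla\phi(x)\|\le5\sqrt{\kappa p}\,\},\qquad 
\eta=e^{-\delta^2r^2/(200\kappa)} .
$$
A point of $G_v$ belongs to $B_v$ if $v^\top\nabla\phi_v\le\delta r/2$ and $\|\nabla\phi_v\|\le4\sqrt{\kappa p}$ at that point. Lemma 3.1(iii), applied to $\phi_v\in\mathcal P_{2\kappa}$, gives
$$
\mu_v(B_v^c)\le3e^{-r^2/(4\kappa)}+e^{-\delta^2r^2/(16\kappa)}+e^{-p}\le5\eta .
$$

Now choose $v$ uniformly at random. For each fixed $x$, Hoeffding's inequality gives
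$$
\mathbb P_v(x\in B_v)\le\exp\Big(-\frac{p\,(\delta r/2)^2}{2\cdot25\kappa p}\Big)=\eta .
$$
Integrating with respect to $\nu$, we find a $v$ with $\nu(B_v)\le\eta$. For this $v$, $\mathrm{TV}(\nu,\mu_v)\ge1-6\eta$. ∎

### 3.3. Proof of Theorem 2.3

By Lemma 2.2 and Proposition 3.3, it suffices to construct a suitable cutoff that vanishes near $\Gamma$, with $r^2\ge c\Lambda$.

*Part (a).* The set $\Gamma$ is closed and contains the minimizer of $\phi$. Set $r^2=e^{-3}\kappa^{-5}kN^{-2/k}$, so that $r^2\le k$.

For each $P\in\mathcal F$, choose a $k$-dimensional subspace $V_P\subset\ker P$. If $\operatorname{dist}(x,\Gamma)\le r$, then $\|\Pi_{V_P}\nabla\phi(x)\|\le\kappa r$ for some $P$. Lemma 3.1(i) gives
$$
\mu_\phi\big(\operatorname{dist}(\cdot,\Gamma)\le r\big)\le N(e\kappa^5r^2/k)^{k/2}=e^{-k}\le e^{-r^2}.
$$
Lemma 3.2 supplies the cutoff. For masks, use $N=\binom pk\le(ep/k)^k$.

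*Parts (b) and (c).* Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/3]$ and zero on $[2/3,\infty)$. Let $b$ be the square of a smooth function, with $0\le b\le1$, $b(0)=1$ and support in $[-1,1]$. Then $(b')^2\le Cb$. Define
$$
t=\frac{k}{3e^{9/2}\kappa^{3/2}p},\qquad 
U(y)=\sum_{i=1}^pb(y_i/t),\qquad 
\bar\chi(y)=\zeta\big(U(y)/k\big),\qquad 
\chi=\bar\chi\circ\nabla\phi .
$$
Since $U\ge k$ on $\Sigma_k$, the function $\chi$ vanishes near $\Gamma$. It equals one on the open set $G=\{x:U(\nabla\phi(x))<k/3\}$.

Outside $G$, at least $j=\lceil k/3\rceil$ coordinates of the score have absolute value at most $t$. Lemma 3.1(i), with $\tau=t\sqrt j$, gives
$$
\mu_\phi(G^c)\le\binom pj\big(e^{1/2}\kappa^{3/2}t\big)^j
\le\big(e^{3/2}\kappa^{3/2}pt/j\big)^j\le e^{-3j}\le e^{-k}. \tag{3.3}
$$

It remains to bound the derivatives. Those of $\bar\chi$ vanish where $U>k$. Where $U\le k$, we have $\|\nabla U\|^2\le CU/t^2\le Ck/t^2$. For $2\le l\le s$, the tensor $D^lU$ is diagonal, so $\|D^lU\|\le Ct^{-l}$.

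The chain rule expresses $D^l\bar\chi$ as a sum over partitions of $\{1,\dots,l\}$. A block of size one contributes a factor at most $Ck^{-1/2}t^{-1}$. A block of size $n\ge2$ contributes at most $Ck^{-1}t^{-n}$. If $l\ge2$, every partition has two singleton blocks or a larger block. Since $t\le1$,
$$
\|\nabla\bar\chi\|\le\frac{C}{\sqrt k\,t},\qquad [\bar\chi]_s\le\frac C{kt^s}. \tag{3.4}
$$

If $\phi$ is quadratic, then $\nabla\phi$ is affine and $\chi$ also satisfies (3.4). In case (b) we take $r^2=kt^s$.

In case (c), a second use of the chain rule gives the same gradient bound for $\chi$, together with
$$
[\chi]_s\le C\Big(\frac1{kt^s}+\frac1{\sqrt k\,t}\Big).
$$
Here we take $r^2=\min\{kt^s,\sqrt k\,t\}$.

In both cases $c\Lambda\le r^2\le kt^2\le k$. These bounds and (3.3) verify the hypotheses of Proposition 3.3. ∎

## 4. Upper bounds on the distance between twins

Let $Q_k(y)=\operatorname{dist}(y,\Sigma_k)^2$. This is the sum of the $k$ smallest numbers among $y_1^2,\dots,y_p^2$. In particular,
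$$
Q_k(y)\le\frac kK\,Q_K(y)\qquad(k\le K\le p). \tag{4.1}
$$

### 4.1. Potentials with bounded Hessian

The coordinates of the score may be dependent, but they cannot all avoid zero.

**Lemma 4.1.** *With the notation of Lemma 3.1, $\mathbb EQ_K(Y)\le C(1+K^3/p^2)$ for $1\le K\le p$, where $C$ depends only on $\kappa$.*

*Proof.* Set $a=1/(3\kappa^{3/2})$ and $t=2K/(ap)$. If $t>1$, then $K>ap/2$, and the claim follows from $Q_K(Y)\le\|Y\|^2$ and Lemma 3.1(iii).

Suppose $t\le1$, and let $M=\#\{i:|Y_i|\le t\}$. Lemma 3.1(ii) gives $\mathbb EM\ge apt=2K$. Lemma 3.1(i), with $j=2$ and $\tau=\sqrt2\,t$, gives
$$
\mathbb EM^2\le\mathbb EM+e\kappa^3p^2t^2\le(1+e\kappa^3/a^2)(\mathbb EM)^2 .
$$
By the Paley–Zygmund inequality, $\mathbb P(M\ge K)\ge c_1$, where $c_1>0$ depends only on $\kappa$.

On this event, $f(X)=Q_K(\nabla\phi(X))^{1/2}$ is at most $t\sqrt K$. The function $f$ is $\kappa$-Lipschitz, so (3.2) gives $\operatorname{Var}f(X)\le\kappa^3$. Chebyshev's inequality now yields
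$$
\mathbb Ef(X)\le t\sqrt K+\sqrt{\kappa^3/c_1}.
$$
Thus $\mathbb Ef(X)^2\le C(Kt^2+1)$, as claimed. ∎

*Proof of Theorem 2.4(a).* Put $h=\widetilde\phi-\phi$. Its Hessian has norm at most $\kappa$, and its gradient vanishes on $\Gamma$. The map $\nabla\phi$ is a bijection with $\kappa$-Lipschitz inverse. Therefore
$$
\|\nabla h(x)\|\le\kappa\operatorname{dist}(x,\Gamma)\le\kappa^2Q_k(\nabla\phi(x))^{1/2}.
$$
By (3.1), with the two potentials interchanged,
$$
\mathrm{KL}(\mu_\phi\|\mu_{\widetilde\phi})\le\tfrac12\kappa^5\,\mathbb EQ_k(Y).
$$
If $k\ge p^{2/3}$, Lemma 4.1 bounds the expectation by $C\lambda_2$. Otherwise, take $K=\lceil p^{2/3}\rceil$ in (4.1) and Lemma 4.1. This gives $\mathbb EQ_k(Y)\le Ck/p^{2/3}=C\lambda_2^{1/3}$. ∎

### 4.2. Smoother twins of a Gaussian

A Taylor expansion from the nearest point of $\Gamma$ cannot move the threshold, since that point is far away when $k\gg p^{2/3}$. We instead change the distribution one coordinate at a time. Each change creates an atom at zero and preserves the first $s-1$ moments.

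Replacing coordinates successively is Lindeberg's method [4], and moment matching is familiar from minimax lower bounds [8]. Here they are applied to $e^g$, whose derivatives are unbounded, so the error of each step must be controlled multiplicatively.

**Proposition 4.2.** *Fix $\kappa$, $s$ and $L>0$. There are $c_0,p_0,C>0$ with the following property. Let $p\ge p_0$ and $k\le c_0p$, and let $Y\sim N(0,\Theta)$ with $\kappa^{-1}I\preceq\Theta\preceq\kappa I$. If $[g]_s\le L$ and both $g$ and $\nabla g$ vanish on $\Sigma_k$, then*
$$
\log\mathbb Ee^{g(Y)}\le C(\lambda_s+p^{-1}).
$$

*Proof.* We take $c_0\le1/(12\kappa L)$ and decrease it later if necessary. Taylor's theorem and (4.1) give
$$
2|g(y)|\le LQ_k(y)\le\frac{Lk}p\|y\|^2. \tag{4.2}
$$
Every centered Gaussian vector $W$ with covariance at most $\kappa I$ satisfies $\mathbb Ee^{\|W\|^2/(4\kappa)}\le2^{p/2}$. By Markov's and Jensen's inequalities,
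$$
\mathbb P(\|W\|^2>8\kappa p)\le e^{-p},\qquad 
\mathbb Ee^{a\|W\|^2}\le e^{2\kappa ap}\quad\big(0\le a\le1/(4\kappa)\big). \tag{4.3}
$$

*Step 1: reduction to independent coordinates.* Write $Y=W+Z$, where $W\sim N(0,\Theta-\kappa^{-1}I)$ and $Z\sim N(0,\kappa^{-1}I)$ are independent. By (4.2) and (4.3), $\mathbb Ee^{2g(Y)}\le e^{2\kappa Lk}\le e^{p/4}$. The Cauchy–Schwarz inequality gives
$$
\mathbb E\big[e^{g(Y)};\ \|W\|^2>8\kappa p\big]\le e^{-p/4}. \tag{4.4}
$$

Now fix $W=w$ with $\|w\|^2\le8\kappa p$. The set $J=\{i:w_i^2\le16\kappa\}$ has at least $p/2$ elements. The coordinates of $w+Z$ are independent, with densities $f_i$. There is a $b_0>0$, depending only on $\kappa$, such that $f_i\ge b_0$ on $[-1,1]$ for all $i\in J$.

*Step 2: creating an atom.* Let $q$ be the polynomial of degree less than $s$ such that
$$
\int_0^1\pi(u)q(u)\,du=\pi(0)
$$
for every polynomial $\pi$ of degree less than $s$. It exists by the Riesz representation theorem on this finite-dimensional space. Put $\beta=b_0/\max_{[0,1]}|q|$. For $0<t\le1/2$ and $i\in J$, define
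$$
\rho_i(du)=f_i(u)\,du+\beta\big(t\,\delta_0(du)-q(u/t)\mathbf 1_{[0,t]}(u)\,du\big).
$$
This is a probability measure with an atom of mass $\beta t$ at zero. The added signed measure annihilates polynomials of degree less than $s$. Taylor's theorem therefore gives, for $F\in C^s$,
$$
\Big|\int F\,d(\rho_i-f_i\,du)\Big|\le b_0\,t^{s+1}\sup_{[0,t]}|F^{(s)}|. \tag{4.5}
$$

*Step 3: a multiplicative error bound.* Fix all coordinates but the $i$th, where $i\in J$. Let $\gamma(u)$ be the resulting restriction of $g$, and set $F=e^\gamma$ and $a=\gamma'(0)$. On $[-1,1]$,
$$
|\gamma(u)-\gamma(0)-au|\le L/2,\qquad |\gamma'(u)|\le|a|+L,
$$
and the derivatives of $\gamma$ of orders $2,\dots,s$ are bounded by $L$. Hence
$$
\sup_{[0,1/2]}|F^{(s)}|\le C(1+|a|)^se^{\gamma(0)+|a|/2}.
$$
Integrating over the part of $[-1,1]$ where $au\ge3|a|/4$ gives
$$
\int_{-1}^1F\,du\ge\tfrac14e^{\gamma(0)-L/2+3|a|/4}.
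$$
The function $(1+|a|)^se^{-|a|/4}$ is bounded, and $f_i\ge b_0$ on $[-1,1]$. It follows from (4.5) that
$$
\int F\,d\rho_i\ge(1-C_1t^{s+1})\int Ff_i\,du,
$$
where $C_1$ depends only on $\kappa,s,L$. In particular, it does not depend on the fixed coordinates.

Assume $C_1t^{s+1}\le1/2$. Let $Y'$ have independent coordinates, with laws $\rho_i$ for $i\in J$ and $f_i\,du$ otherwise. Replacing the coordinates in $J$ successively, and using Tonelli's theorem, we obtain
$$
\mathbb Ee^{g(w+Z)}\le\exp(2C_1pt^{s+1})\,\mathbb Ee^{g(Y')}. \tag{4.6}
$$

*Step 4: the new vector usually lies in $\Sigma_k$.* Choose
$$
m=(2+264\kappa L)k+16\log p,\qquad t=\frac{2m}{\beta p}.
$$
The restrictions on $t$ hold if $c_0$ is small enough and $p_0$ is large enough. The number of zero coordinates of $Y'$ is a sum of independent Bernoulli variables, with mean at least $\beta tp/2=m\ge2k$. Chernoff's bound gives
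$$
\mathbb P(Y'\notin\Sigma_k)\le e^{-m/8}.
$$

The old and new coordinate laws agree outside $[0,t]$. We can therefore couple them so that $\|Y'-w-Z\|^2\le p$. Then $\|Y'\|^2\le27\kappa p+3\|Z\|^2$, and (4.2) and (4.3) give
$$
\mathbb Ee^{2g(Y')}\le e^{33\kappa Lk}.
$$
Since $g=0$ on $\Sigma_k$, the Cauchy–Schwarz inequality yields
$$
\mathbb Ee^{g(Y')}\le1+\exp\big(33\kappa Lk/2-m/16\big)\le1+p^{-1}. \tag{4.7}
$$

Finally, since $s\ge2$,
$$
pt^{s+1}\le C\,\frac{k^{s+1}+(\log p)^{s+1}}{p^s}\le C(\lambda_s+p^{-1}).
$$
Combine (4.6) and (4.7), average over $w$, and add (4.4). This proves the proposition. ∎

*Proof of Theorem 2.4(b).* After a translation and the addition of constants, we may assume that $\phi(x)=\frac12x^\top\Theta x$ and that $h=\widetilde\phi-\phi$ vanishes at the origin. Set $g(y)=h(\Theta^{-1}y)$, so that $[g]_s\le\kappa^sL$.

By Lemma 2.2, $\nabla g=0$ on $\Sigma_k$. This set is a union of subspaces, so $g=0$ on it as well. If $X\sim\mu_\phi$, then $Y=\Theta X\sim N(0,\Theta)$, and Jensen's inequality gives
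$$
\mathrm{KL}(\mu_\phi\|\mu_{\widetilde\phi})=\mathbb Eg(Y)+\log\mathbb Ee^{-g(Y)}
\le\log\mathbb Ee^{g(Y)}+\log\mathbb Ee^{-g(Y)}.
$$
If $p\ge p_0$ and $k\le c_0p$, apply Proposition 4.2 to $g$ and to $-g$, with $\kappa^sL$ in place of $L$. In the remaining cases $\lambda_s\ge cp$, and part (a) gives $\mathrm{KL}\le Cp\le C'\lambda_s$. ∎

## 5. Conclusions

Masked MAP reconstructions see the gradient of a potential only where at least $k$ of its coordinates vanish. For well-conditioned potentials, this determines the density up to a vanishing error when $k\ll p^{2/3}$, and leaves nearly singular alternatives when $k\gg p^{2/3}$. For a well-conditioned Gaussian and competitors with $s$ bounded derivatives, the threshold is $p^{s/(s+1)}$. Theorem 2.3(c) shows that no well-conditioned potential with $s+1$ bounded derivatives has a higher threshold.

Changing the forward matrices helps only if there are more of them or their kernels are smaller. By Theorem 2.3(a), a family with $k$-dimensional kernels needs at least $(ck)^{k/2}$ members to keep the overlap of twins in $\mathcal P_{2\kappa}$ above a fixed positive level. When $\lambda_2$ is large, coordinate masks attain the best possible order of the exponent among such families with $\binom pk$ members.

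The results have three limitations.

- They concern the exact reconstruction (1.1) over classes defined by derivative bounds. A particular finite network, including those trained in [6], need not be able to represent the twins. If it identifies the density above the threshold, it does so through restrictions beyond these derivative bounds.
- The upper bounds assume exact agreement for all masks and all data. They give no sample complexity, and the constants have not been optimized.
- For $s\ge3$, the matching upper bound is proved only at Gaussian densities. Whether $p^{s/(s+1)}$ is the threshold at every smooth, well-conditioned potential remains open.

## Appendix A. Regarding the auxiliary lemmas

*Proof of Lemma 3.1.* Condition on the component of $X$ in $V^\perp$. The component in $V$ has density proportional to $e^{-g}$, where $g$ is a restriction of $\phi$. Thus $\kappa^{-1}I\preceq\nabla^2g\preceq\kappa I$ and $\nabla g=\Pi_V\nabla\phi$. Let $z_*$ minimize $g$, and normalize $g(z_*)=0$. Then
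$$
(2\pi/\kappa)^{j/2}\le\int_Ve^{-g}\le(2\pi\kappa)^{j/2}.
$$

For (i), the set $\{\|\nabla g\|\le\tau\}$ lies in a ball of radius $\kappa\tau$. That ball has volume at most $(2\pi e/j)^{j/2}(\kappa\tau)^j$, and the conditional density is at most $(\kappa/2\pi)^{j/2}$. Multiplying proves (i).

For (ii), let $V$ be the $i$th coordinate axis. If $|z-z_*|\le t/\kappa$, then $|g'(z)|\le t$ and $g(z)\le1/2$. This interval has conditional probability at least
$$
\frac{2t}\kappa\cdot\frac{e^{-1/2}}{\sqrt{2\pi\kappa}}\ge\frac t{3\kappa^{3/2}}.
$$

For (iii), the upper Hessian bound gives
$$
w^\top\nabla\phi(x)-\phi(x)\le-\phi(x-w)+\kappa\|w\|^2/2 .
$$
Exponentiating and integrating, we get $\mathbb Ee^{w^\top Y}\le e^{\kappa\|w\|^2/2}$. Chernoff's argument proves the first tail bound. Averaging over $w\sim N(0,I/(2\kappa))$ gives $\mathbb Ee^{\|Y\|^2/(4\kappa)}\le2^{p/2}$. The other two claims follow from Markov's and Jensen's inequalities. ∎

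*Proof of Lemma 3.2.* We use the regularization of Lasry and Lions [7]. Let $\rho=\operatorname{dist}(\cdot,\Gamma)$ and $a=r/10$, and define
$$
u(z)=\inf_w\Big\{\rho(w)+\frac{\|z-w\|^2}{4a}\Big\},\qquad 
g(x)=\sup_z\Big\{u(z)-\frac{\|x-z\|^2}{2a}\Big\}.
$$
Both functions are 1-Lipschitz. We have $\rho-a\le u\le\rho$ and $u\le g\le u+a/2$, so $|g-\rho|\le a$.

The function $g(x)+\|x\|^2/(2a)$ is a supremum of affine functions and is therefore convex. The function $u(z)-\|z\|^2/(4a)$ is an infimum of affine functions and is therefore concave. It follows that
$$
g(x)-\frac{\|x\|^2}{2a}=\sup_z\Big\{u(z)-\frac{\|z\|^2}{4a}-\frac{\|x-z/2\|^2}a\Big\}
$$
is concave, since it is a partial supremum of a jointly concave function.

Convolve $g$ with a smooth probability density supported in the ball of radius $a$. The result $g_1$ is smooth and satisfies
$$
|g_1-\rho|\le r/5,\qquad\|\nabla g_1\|\le1,\qquad\|\nabla^2g_1\|\le10/r .
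$$
With $\zeta$ as in Section 3.3, set $\chi=1-\zeta(g_1/r)$. This function vanishes where $\rho\le r/10$, equals one where $\rho>r$, and has the required derivative bounds. ∎
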